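# Optimal Stretch of Tractable Relaxations for Single Allocation p-Hub Center Problems with Hub Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely a tractable relaxation can follow the polyhedron of the metric uncapacitated single allocation p-hub center problem, in the space of the hub variables and the objective $z$. A relaxation has *stretch* $\sigma$ if each of its points enters this polyhedron when $z$ is multiplied by $\sigma$. For every rational discount factor $\alpha\in[0,1]$, we give a linear relaxation of polynomial size with stretch

$$\rho(\alpha)=(3-\alpha)\min\Big\{1,\ \frac{12}{11+3\alpha}\Big\}.$$

Unless P = NP, no polynomially separable class of valid inequalities achieves a smaller constant. The same number is the approximation threshold of the problem with a budget on hub opening costs. The lower bounds use the factor-two hardness of vertex cover, which is proved in a 2026 preprint and was known earlier under the Unique Games Conjecture. For comparison, the radius formulation has worst-case stretch $2/\alpha$, even after all valid inequalities not containing $z$ are added.

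**Keywords:** hub location, polyhedral analysis, separation, approximation threshold

## 1 Introduction

A polyhedral study looks for inequalities that can be separated quickly and that bring a relaxation close to the convex hull of the feasible solutions. For the *uncapacitated single allocation p-hub center problem* (USApHCP), such a study was carried out by Jütte, Gavriliouk, and Hamacher 2007. They found three classes of non-elementary facets and examined their separation problems. A complete tractable description is excluded unless P = NP. We therefore ask how close any tractable description can get, and which one gets there.

Let $d$ be a rational metric on a set $V$ of $n$ nodes, and let $\alpha\in[0,1]$ be a rational discount factor. A *solution* consists of a set $H$ of $p$ hubs and an allocation of every node to one hub, with hubs allocated to themselves. The other nodes are *spokes*. The *radius* $r_k$ of a hub is its largest distance to a node allocated to it. The *value* of the solution is $\max_{k,m\in H}(r_k+r_m+\alpha d_{km})$, where $k=m$ is allowed. With a large constant $M$, the radius formulation of Ernst et al. 2009, in the version of Jütte et al., reads

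$$
\begin{aligned}
\min\ & z\\
\text{s.t. }\ & z\ge r_k+r_m+\alpha d_{km} &&\forall\,k,m\in V &&(1)\\
& d_{ik}X_{ik}\le r_k\le MX_{kk} &&\forall\,i,k\in V &&(2)\\
& \textstyle\sum_m X_{im}=1,\quad X_{ik}\le X_{kk},\quad \sum_m X_{mm}=p &&\forall\,i,k\in V &&(3)\\
& X_{ik}\in\{0,1\} &&\forall\,i,k\in V. &&(4)
\end{aligned}
$$

We work with the projection of its convex hull onto $z$ and the hub variables $y_k=X_{kk}$. This polyhedron records every linear trade-off between the longest route and the cost of opening hubs. We show that the best stretch of a tractable relaxation is

$$
\rho=\rho(\alpha)=\begin{cases}3-\alpha, & 0\le\alpha\le 1/3,\\[1mm] \dfrac{12(3-\alpha)}{11+3\alpha}, & 1/3\le\alpha\le1.\end{cases}
$$

For example, $\rho(0)=3$, $\rho(1/2)=12/5$ and $\rho(1)=12/7$. The upper bound is unconditional. The lower bound assumes P ≠ NP and uses two hardness theorems stated in section 4. One of them is the vertex cover theorem of the preprint OpenAI 2026, which Khot and Regev 2008 had derived from the Unique Games Conjecture.

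For $\alpha=0$, the budgeted problem is the p-center problem with costs. Its threshold 3 is due to Hochbaum and Shmoys 1986 and Chuzhoy et al. 2005. We know of no earlier determination of this threshold for any $\alpha>0$. Hamacher and Meyer 2006 solve hub center problems through hub covering problems. Jaehn and Jost 2025 study the approximability of hub covering when the cover radius may not be exceeded. For $\alpha=1$ without hub costs, Chen et al. 2016 give a 5/3-approximation and prove hardness below 4/3, counting only routes between distinct nodes. Our lower bound needs hub costs and does not settle the problem without them.

Several ideas come from these works. We round with disjoint neighborhoods, as Hochbaum and Shmoys do. Like Chen et al., we let one hub serve distant nodes when the largest optimal radius is large. The stacking of hard covering instances in layers is taken from Chuzhoy et al. The main new ingredient is a system of mutually exclusive hubs. It forces two hubs of large radius to be far apart as well, while costing the intended solution almost nothing.

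Section 2 defines stretch and evaluates the radius formulation. Section 3 gives the new relaxation, and section 4 constructs the hard instances. Section 5 draws the consequences for separation and approximation.

## 2 Stretch of a relaxation

Let $\operatorname{val}(H)$ be the least value of a solution with hub set $H$, and let $\chi^H$ be the incidence vector of $H$. Write $y(A)=\sum_{k\in A}y_k$, $\operatorname{ecc}(k)=\max_v d_{kv}$ and $\Delta=\max_k\operatorname{ecc}(k)$.

We give spokes the radius 0. If spoke $i$ is allocated to $k$, then $\alpha d_{im}\le r_k+\alpha d_{km}$ for every node $m$. Hence a solution of value at most $z$ satisfies (1) for all pairs of nodes.

**Definition 2.1** *i) The* hub polyhedron *is*

$$\mathcal P=\operatorname{conv}\{(\chi^H,z): |H|=p,\ z\ge\operatorname{val}(H)\}.$$

*ii) A* relaxation *is a convex set $\mathcal Q\supseteq\mathcal P$. A relaxation in more variables is identified with its projection onto $(y,z)$.*

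*iii) $\mathcal Q$ has* stretch *$\sigma$ if $(y,z)\in\mathcal Q$ implies $(y,\sigma z)\in\mathcal P$.*

None of the facets found by Jütte et al. contains $z$. In the worst case, such inequalities do not improve the stretch.

**Proposition 2.2** *For $\alpha>0$, the linear relaxation of (1)–(4) has stretch $2/\alpha$. No smaller constant holds for all instances, even if every valid inequality in $X$ and $r$ is added. For $\alpha=0$, no constant holds.*

Proof: Constraints (1) give $z\ge\alpha\Delta$. The vector $y$ is a convex combination of incidence vectors of $p$-sets. Each $p$-set has value at most $2\Delta$, since all spokes can be allocated to one hub. This proves the first claim.

Now let $p=2<n$ and let all distances be 1. Every solution has value at least 2. Average over all solutions in which the spokes share one hub. The resulting $(X,r)$ satisfies every valid inequality in these variables and has $r_k=1/n$ for all $k$. Thus $z=\alpha+2/n$ satisfies (1). Let $n\to\infty$. $\square$

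Both bounds on the optimal stretch use two critical radii $R$ and $S$:

$$R=S=\frac{1-\alpha}2\quad\text{if }\alpha\le\frac13,\qquad R=\frac{5-3\alpha}{11+3\alpha},\quad S=\frac{6(1-\alpha)}{11+3\alpha}\quad\text{if }\alpha\ge\frac13 .$$

We also put $\mu=\min\{\alpha,1/3\}$.

**Lemma 2.3** *We have $0\le S\le R\le 1/2$ and*

$$\rho=\min\{1+5R,\ 2+2R\},\tag{5}$$

$$\rho/2=1-R+2S,\qquad \alpha\rho/2=1-R-(1-\alpha)S,\tag{6}$$

$$\rho\le 1+(4+3\mu)R.\tag{7}$$

Proof: The bounds, (5) and (6) follow by substitution, noting that $R\ge1/3$ exactly when $\alpha\le1/3$. For $\alpha\ge1/3$, (7) is an equation. For $\alpha\le1/3$, its slack is $\alpha(1-3\alpha)/2$. $\square$

## 3 Anchored covering inequalities

We call a hub of largest radius the *anchor* of a solution. Fix a candidate anchor $h\in V$ and a radius $t\in\{d_{ih}:i\in V\}$, and put

$$b_0=\max\{2t,\ t+\alpha\operatorname{ecc}(h),\ \alpha\Delta\}.$$

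For a bound $b\ge b_0$ and a node $i$, let

$$N_i=\{k\in V:\ d_{ik}\le t,\ \ d_{ik}+\alpha\operatorname{ecc}(k)\le b,\ \ d_{ik}+\alpha d_{kh}+t\le b\}.$$

These sets grow with $b$ and change at no more than $n^2$ values. We call $\pi=(h,t,b)$ a *pattern* if $b=b_0$ or if $b>b_0$ is one of these values, and we write $b_\pi=b$. There are $O(n^4)$ patterns. Each defines a polytope

$$C_\pi=\{y\in[0,1]^V:\ y(V)=p,\ \ y_h=1,\ \ y(N_i)\ge1\ \ \forall\, i\in V\}.$$

Following Balas 1998, let $\mathcal Q^*$ consist of all $(y,z)$ for which the system

$$y=\sum_\pi y^\pi,\qquad z\ge\sum_\pi\lambda_\pi b_\pi,\qquad\sum_\pi\lambda_\pi=1,\qquad\lambda_\pi\ge0,\qquad y^\pi\in\lambda_\pi C_\pi\tag{8}$$

is solvable. The last condition stands for the constraints of $C_\pi$ with all right-hand sides multiplied by $\lambda_\pi$. Thus (8) is a linear system with $O(n^5)$ variables and constraints.

**Theorem 3.1 (Anchored covering relaxation)** *For every $\alpha\in[0,1]$, the set $\mathcal Q^*$ is a relaxation with stretch $\rho(\alpha)$.*

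**Remark 3.2** If the radius of the anchor is small, then all radii are small, and we can afford to triple them. If it is large, then the anchor serves everything within distance $\rho b/2$. The remaining nodes are so far from the anchor that their own hubs must be close to them.

Proof:

*Validity:* Consider a solution of value at most $z$ whose anchor $h$ has radius $t$. By (1), we have $z\ge b_0$, and for $b=z$ the hub of each node $i$ lies in $N_i$. Lowering $b$ to the largest pattern value not exceeding $z$ leaves all $N_i$ unchanged. So $\chi^H\in C_\pi$ for a pattern with $b_\pi\le z$.

*Stretch:* Fix a pattern with $C_\pi\neq\emptyset$. It suffices to show that each point of $C_\pi$ is a convex combination of vectors $\chi^H$ with $|H|=p$ and $\operatorname{val}(H)\le\rho b$. If $b=0$, then $t=0$ and $C_\pi=\{\chi^V\}$, and $\operatorname{val}(V)=\alpha\Delta=0$. Otherwise scale the distances so that $b=1$. Define

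$$K=V,\ \ s=t\quad\text{if }t\le R,\qquad\qquad K=\{i:d_{ih}>\rho/2\},\ \ s=S\quad\text{if }t>R.$$

In both cases,

$$d_{ik}\le s\qquad\forall\, i\in K,\ k\in N_i.\tag{9}$$

In the first case this is part of the definition of $N_i$. In the second case,

$$\alpha\rho/2\le\alpha d_{ik}+\alpha d_{kh}\le1-t-(1-\alpha)d_{ik}<1-R-(1-\alpha)d_{ik}.$$

By (6), this gives $(1-\alpha)d_{ik}<(1-\alpha)S$. For $\alpha<1$ we obtain (9). For $\alpha=1$ no such pair $i,k$ exists.

Choose a maximal $K_0\subseteq K$ for which the sets $N_j$, $j\in K_0$, are pairwise disjoint. Let $C'_\pi\supseteq C_\pi$ be obtained by keeping the covering constraints only for $j\in K_0$. The remaining constraints have a laminar family of supports, so $C'_\pi$ is integral.

Let $\chi^H$ be a vertex of $C'_\pi$, and choose $k_j\in H\cap N_j$ for each $j\in K_0$. Allocate each spoke $i\in K$ to some $k_j$ with $N_i\cap N_j\ne\emptyset$. Allocate the spokes outside $K$ to $h$.

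Put $q_k=d_{jk}$ if $k=k_j$, and $q_k=0$ for the other hubs. The definitions of $N_j$ and $b_0$ give, for every hub $k$,

$$q_k\le s,\qquad q_k+\alpha\operatorname{ecc}(k)\le1,\qquad q_k+\alpha d_{kh}\le1-t.\tag{10}$$

By (9), each spoke in $K$ is within distance $q_k+2s$ of its hub $k$.

If $t\le R$, then $r_k\le q_k+2t$ for all hubs. By (10), any hubs $k,m$ satisfy

$$r_k+r_m+\alpha d_{km}\le 4t+q_m+(q_k+\alpha\operatorname{ecc}(k))\le1+5t,$$

$$r_k+r_m+\alpha d_{km}\le 4t+(q_k+\alpha d_{kh})+(q_m+\alpha d_{mh})\le 2+2t.$$

The value is at most $\rho$ by (5).

If $t>R$, then (10) and (6) give $q_k+2S+\alpha d_{kh}\le\rho/2$. The spokes outside $K$ are within distance $\rho/2$ of $h$. Hence $r_k+\alpha d_{kh}\le\rho/2$ for every hub, including $h$. By the triangle inequality, the value is again at most $\rho$. $\square$

Given opening costs $f_k\ge0$, the *cost* of a solution is $f(H)$.

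**Corollary 3.3** *For rational $f\ge 0$, one can compute in polynomial time a list of solutions with the following property. If some solution has value at most $b$ and cost at most $B$, then a listed solution has value at most $\rho(\alpha) b$ and cost at most $B$.*

Proof: For each pattern with $C_\pi\ne\emptyset$, find a vertex of $C'_\pi$ minimizing $f$ and allocate as above. $\square$

## 4 Hard instances

**Theorem 4.1 (Gap theorem)** *Fix rational numbers $\alpha\in[0,1]$ and $\varepsilon,\eta\in(0,1)$. Given a metric instance with opening costs $f\ge0$, it is NP-hard to distinguish between the following cases:*

*(i) Some solution with exactly $p$ hubs has value at most 1 and cost at most $\eta$.*

*(ii) Every solution of cost at most 1, with any number of hubs, has value at least $\rho(\alpha)-\varepsilon$.*

**Remark 4.2** The construction has three parts. Layered covering instances force cheap solutions to use radius $3R$ where $R$ would suffice. Exclusive pairs force two such hubs to be far apart. Copies at the scales between $R$ and $S$ prevent a single distant hub from doing the work instead.

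The proof relies on the next two results. The *density* of a subset of a finite set is its relative size.

**Lemma 4.3** (Dinur et al. 2005; for the degree bound, see Guruswami and Lee 2015, theorem 5) *For every $\delta>0$ there are a constant $D(\delta)$ and a polynomial reduction from 3SAT to hypergraphs with edge sizes and degrees at most $D(\delta)$, with the following property. For satisfiable formulas, some vertex set of density at most $\delta$ meets every edge. For unsatisfiable formulas, every vertex set of density greater than $\delta$ contains an edge.*

**Lemma 4.4** (OpenAI 2026, the "explicit cover gap" theorem) *For every $\xi>0$ there is a polynomial reduction from 3SAT to simple graphs with the following property. For satisfiable formulas, some independent set has density at least $1/2-\xi$. For unsatisfiable formulas, every independent set has density at most $\xi$.*

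We may assume that the hypergraphs have at least one edge, since otherwise the formula is known to be satisfiable.

Let $G$ be a graph on a set $U$, and let $\ell\ge1$. A *tag* is a nonempty set $\tau\subseteq\{1,\dots,\ell\}$. Tuples $u,u'\in U^\ell$ are *$\tau$-adjacent* if their entries are adjacent in $G$ at the coordinates in $\tau$ and equal at all other coordinates. This relation is symmetric and implies $u\ne u'$.

**Lemma 4.5** *(i) Let $(W,E)$ be a hypergraph as in the unsatisfiable case of lemma 4.3, let $D=D(\delta)$, and let $Y$ be a finite set. If $A\subseteq Y\times W$ has density at least $4\delta$, then $\{(y,e):\{y\}\times e\subseteq A\}$ has density at least $2\delta^2/D^2$ in $Y\times E$.*

*(ii) Suppose that all independent sets of $G$ have density at most $\xi$. Then, for every tag $\tau$, every $Y\subseteq U^\ell$ of density greater than $\ell\xi$ contains a $\tau$-adjacent pair.*

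Proof: (i) At least a $2\delta$ fraction of the fibers of $A$ over $Y$ have density at least $2\delta$. In such a fiber, a maximal family of disjoint edges covers at least $\delta|W|$ vertices. It therefore has at least $\delta|W|/D\ge\delta|E|/D^2$ members.

(ii) We use a peeling argument known from graph products (compare Zhu 2011). Let $\tau=\{t_1,\dots,t_q\}$ and $Y_0=Y$. Let $Y_i$ contain those $u\in Y_{i-1}$ whose entry at $t_i$ can be replaced by a neighbor without leaving $Y_{i-1}$. The set $Y_{i-1}\setminus Y_i$ meets every line in direction $t_i$ in an independent set, so its density is at most $\xi$. Hence $Y_q\neq\emptyset$. Start from a tuple in $Y_q$ and replace the entries at $t_q,\dots,t_1$ in turn, passing through $Y_{q-1},\dots,Y_0$. The first and last tuples are $\tau$-adjacent. $\square$

### Construction

*Scales.* If $1/3<\alpha<1$, choose rationals $R=s_1>\dots>s_J=S$ with consecutive differences at most $\varepsilon/2$. Otherwise put $J=1$ and $s_1=R$.

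*Constants.* Put $\theta=\eta/(14J)$, $\gamma_0=1/2$ and $D_0=1$. For $i=1,2,3$ in turn, let

$$c_i=D_{i-1}^2/\gamma_{i-1},\qquad\delta_i=\theta/c_i,\qquad D_i=D(\delta_i),\qquad\gamma_i=\delta_i^2/D_i^2,$$

and let $c_4=D_3^2/\gamma_3$. Note that $4\delta_i\le\gamma_{i-1}$. Choose first $\ell$ and then $\xi>0$ such that

$$c_1+c_2+c_4\le2^\ell\theta,\qquad(1+2\xi)^\ell\le2,\qquad\ell\xi<\frac{\gamma_3}{4\cdot2^\ell D_3^3}.\tag{11}$$

All these numbers depend only on $\alpha,\varepsilon,\eta$. From one 3SAT formula, construct hypergraphs $(W_i,E_i)$ with parameters $\delta_i$ for $i=1,2,3$, and a graph $G$ on $U$ with parameter $\xi$.

*Gadgets.* A gadget of scale $s$ has five layers:

$$
\begin{gathered}
L_0=W_3,\qquad L_1=W_1\times W_2\times W_3,\qquad L_2=E_1\times W_2\times W_3,\\
L_3=E_1\times E_2\times W_3\times\{\text{tags}\},\qquad L_4=E_1\times E_2\times E_3 .
\end{gathered}
$$

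Its *short edges* are the following.

| Edge | Condition | Length |
|---|---|---|
| $w$ to $(w_1,w_2,w)$ | none | $3s/4$ |
| $(w_1,w_2,w)$ to $(e_1,w_2,w)$ | $w_1\in e_1$ | $3s/4$ |
| $(e_1,w_2,w)$ to $(e_1,e_2,w,\tau)$ | $w_2\in e_2$ | $3s/4$ |
| $(e_1,e_2,w,\tau)$ to $(e_1,e_2,e_3)$ | $w\in e_3$ | $s$ |

The nodes of $L_0,\dots,L_3$ with a given entry $w\in W_3$ form *column* $w$. A path of short edges can change columns only through $L_4$.

The *nominal radius* $\nu(v)$ is $3s/4$ on $L_0\cup L_1\cup L_2$, is $s$ on $L_3$, and is 0 on $L_4$.

Put $n_i=|L_i|$ for $i=1,2,4$ and $n_3=|E_1\times E_2\times W_3|$. A node of $L_i$ has *weight* $c_i/n_i$ for $i\ge1$. Nodes of $L_0$ have weight 0.

*Nodes and costs.* Take one gadget $(j,u)$ of scale $s_j$ for each $j\le J$ and $u\in U^\ell$. The opening cost of a node is its weight multiplied by $2/|U|^\ell$.

Let $N$ be the total number of gadget nodes. Add $N$ *padding nodes* of cost 0 and nominal radius $R$, joined pairwise by short edges of length $R$. Put $p=N+1$. The gadgets and the set of padding nodes are called *blocks*.

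*Exclusive pairs.* Let $k$ be a node of $L_3$ in gadget $(1,u)$, with column $w$ and tag $\tau$. For every $u'$ that is $\tau$-adjacent to $u$, and every node $v$ of gadget $(1,u')$ lying in $L_3$ or in column $w$, we call the unordered pair $\{k,v\}$ *exclusive*.

*Metric.* Join any two distinct nodes $v,v'$ by a *long edge*. For $\alpha>0$, its length is

$$\frac{1-R}{\alpha}\ \text{ if }\{v,v'\}\text{ is exclusive},\qquad\frac{1-\nu(v)-\nu(v')}{\alpha}\ \text{ otherwise}.$$

These lengths are positive, because $R<1/2$ when $\alpha>0$. For $\alpha=0$, all long edges have length 2.

Let $d$ be the shortest path metric of all edges. We write $\operatorname{dist}$ for the distance along short edges only. The instance can be built in polynomial time.

### Satisfiable formulas

**Proposition 4.6** *If the formula is satisfiable, then case (i) of theorem 4.1 holds.*

Proof: Let $Z_i\subseteq W_i$ have density at most $\delta_i$ and meet all edges of $E_i$. Let $I\subseteq U$ be independent with density at least $1/2-\xi$. For $u\in U^\ell$, put $\tau(u)=\{t:u_t\in I\}$. We open *active* hubs, whose radii are at most nominal, and *passive* hubs, whose radii are 0.

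In a gadget $(j,u)$ with $\tau(u)\ne\emptyset$, the active hubs are

- all nodes of $L_0$,
- the nodes of $L_1$ with $w_1\in Z_1$,
- the nodes of $L_2$ with $w_2\in Z_2$,
- the nodes of $L_3$ with $w\in Z_3$ and tag $\tau(u)$.

Every other node has a short edge to an active hub in the preceding layer and is allocated to that hub. The weight of the hubs is at most $\sum_{i=1}^3c_i\delta_i=3\theta$.

In a gadget with $\tau(u)=\emptyset$, treat the columns $w\notin Z_3$ in the same way; they need no hub in $L_3$. All nodes of $L_4$ and of the columns $w\in Z_3$ become passive hubs. The weight is at most $c_1+c_2+c_4+2^\ell c_3\delta_3\le2^{\ell+1}\theta$.

By (11), the tuples with $\tau(u)=\emptyset$ have density at most $(1/2+\xi)^\ell\le2^{1-\ell}$. The average weight per gadget is thus at most $7\theta$, and the total cost is at most $14J\theta=\eta$. Complete the hub set to size $N+1$ by active padding hubs, and allocate the other padding nodes to one of them.

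It remains to bound the value. Let $\{k,v\}$ be exclusive, with $u,u',w,\tau$ as in the definition, and suppose that $k$ is active. Then $w\in Z_3$ and $\tau(u)=\tau$. Since $I$ is independent, $\tau(u')=\emptyset$, so $v$ is not active. Hence the radii in an exclusive pair sum to at most $R$. The long edges now give $r_k+r_m+\alpha d_{km}\le1$ for all distinct hubs. Finally, $2r_k\le2R\le1$. $\square$

### Unsatisfiable formulas

From now on, the formula is unsatisfiable, and we fix a solution of cost at most 1 with any number of hubs.

A gadget is *cheap* if its hubs have total weight at most 1. At each scale, at least half of the gadgets are cheap. A single vertex of $G$ is independent, so

$$|U|^\ell\ge1/\xi>4/\gamma_3.\tag{12}$$

In particular, every scale has at least two cheap gadgets.

A node $x\in L_4$ in a gadget of scale $s$ is *exposed* if no hub $k$ has $\operatorname{dist}(x,k)<3s$. The walks along short edges that start at $x$ and have length less than $7s/2$ are of the following types.

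| Layers visited after $x$ | Length |
|---|---|
| $L_3$ | $s$ |
| $L_3,L_2$ | $7s/4$ |
| $L_3,L_4$ | $2s$ |
| $L_3,L_2$, then $L_1$ or $L_3$ | $5s/2$ |
| $L_3,L_4,L_3$ | $3s$ |
| $L_3,L_2$, then two more steps ending in $L_0$ or $L_2$ | $13s/4$ |

**Lemma 4.7** *In a cheap gadget, the exposed nodes have density at least $\gamma_3$ in $L_4$.*

Proof: We say that hubs *spoil* triples as follows.

- A hub in $L_1$ or $L_2$ spoils itself.
- A hub $(e_1,e_2',w,\tau)$ spoils every $(e_1,e_2,w)$ with $e_2\cap e_2'\neq\emptyset$.
- A hub $(e_1,e_2,e_3')$ spoils every $(e_1,e_2,e_3)$ with $e_3\cap e_3'\ne\emptyset$.

Layer $L_i$ has at most $n_i/c_i$ hubs, and each spoils at most $D_{i-1}^2$ triples. So the spoiled triples have density at most $\gamma_{i-1}$ among the $n_i$ triples of level $i$.

Let $A_1$ be the set of unspoiled triples of level 1. Its density is at least $\gamma_0$. For $i=1,2,3$, let $A_{i+1}$ contain the unspoiled triples of level $i+1$ for which replacing the entry $e_i$ by any of its vertices gives a triple of $A_i$. If $A_i$ has density at least $\gamma_{i-1}\ge4\delta_i$, then lemma 4.5(i) shows that $A_{i+1}$ has density at least $2\gamma_i-\gamma_i=\gamma_i$. Hence $A_4$ has density at least $\gamma_3$.

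A node of $A_4$ is not a hub. By construction, no walk of the first four types in the table leads from it to a hub. It is therefore exposed. $\square$

For the next three lemmas, let $\alpha>0$. Define

$$\varphi(v)=\max\{\nu(v')-\alpha\operatorname{dist}(v,v'):\ v'\text{ in the block of }v\}.$$

Then $\varphi\le R$ everywhere. In a gadget of scale $s$, the edge lengths give

$$\varphi\le(1-3\mu/4)s\ \text{ on }L_0\cup L_1\cup L_2,\qquad\varphi\le s\ \text{ on }L_3,\qquad\varphi\le(1-\alpha)s\ \text{ on }L_4.\tag{13}$$

**Lemma 4.8** *A path from $v$ to $v'$ that uses a long edge has length at least $(1-\varphi(v)-\varphi(v'))/\alpha$.*

Proof: Every long edge $aa'$, exclusive or not, has length at least $(1-\nu(a)-\nu(a'))/\alpha$. Let the first long edge of the path start at $a$, and let the last one end at $a'$. If they are different edges, their total length is at least $(2-2R-\nu(a)-\nu(a'))/\alpha$. Since $2R\le1$, the part from $a$ to $a'$ has length at least $(1-\nu(a)-\nu(a'))/\alpha$ in either case. Add $\operatorname{dist}(v,a)+\operatorname{dist}(a',v')$ and use the definition of $\varphi$. $\square$

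An exposed node $x$ allocated to hub $k$ is *local* if $d_{xk}=\operatorname{dist}(x,k)$. Otherwise it is *remote*.

**Lemma 4.9** *Let $x$ be a local exposed node of scale $s$ with hub $k$. Then one of the following holds:*

*(a) $r_k\ge3s$, and $k$ is reached from $x$ by a walk of type $L_3,L_4,L_3$;*

*(b) $r_k-\varphi(k)\ge(2+3\mu/2)s$.*

*In both cases, $r_k-\varphi(k)\ge2s$.*

Proof: We have $r_k\ge\operatorname{dist}(x,k)\ge3s$. If this distance equals $3s$, the table gives (a). If it equals $13s/4$, then $k\in L_0\cup L_2$, and (13) gives $r_k-\varphi(k)\ge(9+3\mu)s/4$. Otherwise the distance is at least $7s/2$, and $r_k-\varphi(k)\ge5s/2$. Both bounds imply (b), since $\mu\le1/3$. In case (a), the last claim follows from $\varphi(k)\le s$. $\square$

**Lemma 4.10** *Let $k$ and $m$ be nodes of $L_3$ with the same column $w$ and the same tag $\tau$, lying in gadgets $(1,u)$ and $(1,u')$. If $u$ and $u'$ are $\tau$-adjacent, then $\alpha d_{km}\ge\rho-6R$.*

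Proof: By (5), $\rho-6R=\min\{1-R,\ 2-4R\}$. Consider a shortest path from $k$ to $m$. If it has two or more long edges, then $\alpha d_{km}\ge2-4R$. If it uses the long edge of an exclusive pair, then $\alpha d_{km}\ge1-R$.

Otherwise it has exactly one long edge $vv'$, with $v$ in the gadget of $k$ and $v'$ in the gadget of $m$, and this pair is not exclusive. Then

$$\alpha d_{km}\ge1-2R+g(k,v)+g(m,v'),\qquad\text{where } g(k,v)=R-\nu(v)+\alpha\operatorname{dist}(k,v)\ge0 .$$

For $v\ne k$, we bound $g(k,v)$ using $\mu\le\alpha$ and $3\mu\le1$.

- If $v\in L_3$, then $\operatorname{dist}(k,v)\ge3R/2$, so $g(k,v)\ge3\mu R/2$.
- If $v\in L_4$, then $g(k,v)\ge R\ge3\mu R$.
- If $v\in L_0\cup L_1\cup L_2$, then $g(k,v)\ge\mu\,(3R/4+\operatorname{dist}(k,v))\ge3\mu R/2$. If, in addition, $v$ is outside column $w$, then $\operatorname{dist}(k,v)\ge11R/4$, so $g(k,v)\ge3\mu R$.

The same bounds hold for $g(m,v')$. If $v\neq k$ and $v'\ne m$, the two terms sum to at least $3\mu R$. If $v=k$, then $v'$ lies neither in $L_3$ nor in column $w$, because the pair is not exclusive. In that case $g(m,v')\ge3\mu R$. The case $v'=m$ is symmetric.

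Thus $\alpha d_{km}\ge1-2R+3\mu R$, which is at least $\rho-6R$ by (7). $\square$

**Proof of theorem 4.1:** By proposition 4.6, it remains to show that our fixed solution has value at least $\rho-\varepsilon$.

If $\alpha=0$, then $R=1/2$, and an exposed node has distance at least $3/2$ from every hub. The value is then at least $3=\rho$. So let $\alpha>0$, and suppose that the value is less than $\rho-\varepsilon$.

*No exposed node is remote.* Put

$$T(s)=\frac{1-R-(1-\alpha)s}{\alpha}.$$

By lemma 4.8 and (13), the hub of a remote node of scale $s$ has radius at least $T(s)$. By (6), $T(s_J)=\rho/2$. Indeed, $s_J=S$ for $\alpha<1$, and $T$ is constant for $\alpha=1$. A remote node of scale $s_J$ would thus force value at least $\rho$, so there is none.

If $J>1$, then $\alpha>1/3$, and $T(s)+2s$ is increasing in $s$. Together with (6), this gives

$$T(s)+1-R+2s\ge\rho\qquad\text{for }s\ge S.$$

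Assume that all exposed nodes of scale $s_{j+1}$ are local, and that some exposed node of scale $s_j$ is remote, with hub $k$. Choose a cheap gadget of scale $s_{j+1}$ that does not contain $k$. Let $m$ be the hub of one of its exposed nodes. Then $m$ lies in this gadget, so every path from $k$ to $m$ uses a long edge. Lemmas 4.8 and 4.9 yield

$$r_k+r_m+\alpha d_{km}\ge T(s_j)+1-R+(r_m-\varphi(m))\ge T(s_j)+1-R+2s_{j+1}\ge\rho-\varepsilon,$$

a contradiction. By downward induction on $j$, all exposed nodes are local.

*Two hubs are far apart.* Consider the scale $s_1=R$. By lemma 4.7 and averaging, some position $x=(e_1,e_2,e_3)$ is exposed in gadget $(1,u)$ for a set of tuples $u$ of density at least $\gamma_3/2$.

Case (b) of lemma 4.9 applies to at most one of these copies of $x$. Otherwise lemma 4.8 would give value at least $1+(4+3\mu)R$, which is at least $\rho$ by (7). By (12), case (a) therefore applies for a set of tuples of density at least $\gamma_3/4$.

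In case (a), the column of the hub belongs to an edge of $E_3$ that meets $e_3$. There are at most $D_3^3$ such columns and fewer than $2^\ell$ tags. By (11), one column $w$ and one tag $\tau$ occur together for a set of tuples of density greater than $\ell\xi$. By lemma 4.5(ii), two of these tuples are $\tau$-adjacent. Their hubs $k$ and $m$ have radius at least $3R$, so lemma 4.10 gives

$$r_k+r_m+\alpha d_{km}\ge6R+(\rho-6R)=\rho .$$

This contradiction completes the proof. $\square$

## 5 Separation

Consider a family of relaxations $\mathcal Q$, one for each instance with a given discount factor. We call it *tractable* if, for rational $f\ge0$ and $b$, the number

$$\min\{f^{\mathsf T}y:(y,b)\in\mathcal Q\}$$

can be computed in polynomial time within any fixed additive error. An empty feasible set has minimum $+\infty$.

Linear extended formulations that can be constructed in polynomial time are tractable. By Grötschel, Lovász, and Schrijver 1981, so is the linear relaxation of (1)–(4) together with any class of valid inequalities that has polynomial encoding length and a polynomial separation algorithm.

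**Theorem 5.1 (Optimal stretch)** *Fix a rational $\alpha\in[0,1]$. The family $\mathcal Q^*$ is tractable and has stretch $\rho(\alpha)$. Unless P = NP, no tractable family has a constant stretch $\sigma<\rho(\alpha)$ on all metric instances.*

Proof: The first claim follows from theorem 3.1 and the size of (8).

Suppose that a tractable family has stretch $\sigma$ with $0<\sigma<\rho$. Choose a rational $\varepsilon\in(0,1)$ with $\sigma<\rho-\varepsilon$, and put $\kappa=1-\sigma/(\rho-\varepsilon)>0$. Apply theorem 4.1 with a rational $\eta\le\kappa/2$, and consider

$$\omega=\min\{f^{\mathsf T}y:(y,1)\in\mathcal Q\}.$$

In case (i), $\omega\le\kappa/2$ because $\mathcal P\subseteq\mathcal Q$.

In case (ii), let $(y,1)\in\mathcal Q$. Then $(y,\sigma)$ is a convex combination of points $(\chi^H,z)$ with $z\ge\operatorname{val}(H)\ge0$. The points with $z\ge\rho-\varepsilon$ have total coefficient at most $\sigma/(\rho-\varepsilon)=1-\kappa$. All other points have $f(H)>1$. Hence $\omega\ge\kappa$.

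Computing $\omega$ within $\kappa/5$ distinguishes the two cases, so P = NP. $\square$

**Corollary 5.2 (Approximation threshold)** *Fix a rational $\alpha\in[0,1]$. Metric USApHCP with a budget on nonnegative hub opening costs has a polynomial $\rho(\alpha)$-approximation that respects the budget. Unless P = NP, no polynomial algorithm achieves a smaller constant factor. This remains true if the algorithm may open any number of hubs and exceed the budget by any constant factor.*

Proof: For the algorithm, choose the best solution within the budget from the list of corollary 3.3. Now suppose that an algorithm has factor $\sigma<\rho$ and exceeds the budget by at most a factor $C>1$. Apply theorem 4.1 with $\varepsilon<\rho-\sigma$ and $\eta\le1/C$, and take $\eta$ as the budget. In case (i), the algorithm returns a solution of cost at most 1 and value less than $\rho-\varepsilon$. In case (ii), no such solution exists. $\square$
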